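\documentclass[a4paper,10pt]{article}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amssymb,amsmath,amsthm}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\EMD}{EMD}
\newcommand{\e}{\epsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\title{Earth mover distance over arbitrary metrics:\\ factor $5+\e$ in near linear query time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A metric on $n$ points is preprocessed once, and pairs of distributions over it then arrive as queries. Li showed that their earth mover distance can be estimated in $\tilde O(n)$ time within a factor proportional to the doubling dimension of the metric. For general metrics, spanners give the factor $O(\log n/\log\log n)$ in this time, and no fixed sparse graph can do better.

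We show that a constant factor is possible for every metric. After $\tilde O(n^2)$ preprocessing, a transportation plan of cost at most $5+\e$ times the optimum can be computed in $\tilde O(n)$ time. If the data structure is limited to size $\tilde O(n^{1+1/k})$, the factor becomes $O(k)$, which is the best possible order for this size, and the query time remains $\tilde O(n)$.

The algorithm builds a new sparse graph for each query. It computes a crude solution, samples points according to what that solution pays at them, and joins the sampled points to their nearest neighbors. The resulting graph may distort individual distances badly, but it preserves the cost of the query within a factor $5+\e$.
\end{abstract}

\section{Introduction}

Let $(X,d)$ be a metric space with $|X|=n$. A \emph{plan} between two distributions $\mu,\nu$ over $X$ is a distribution $\pi$ over $X\times X$ with marginals $\mu$ and $\nu$. The \emph{earth mover distance} is the least cost of a plan:
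$$\EMD(\mu,\nu)=\min_\pi\sum_{u,v\in X}\pi(u,v)\,d(u,v).$$
When images or documents are compared through their histograms, the ground metric stays fixed and only $\mu$ and $\nu$ change. The metric has $n^2$ entries, while a query has only $2n$. It is therefore natural to read the metric once and ask for a query time close to $n$.

In low dimensional Euclidean space this running time is well understood. Indyk \cite{Ind07} obtained a constant factor in the plane, and $1+\e$ is now known in every fixed dimension \cite{KNP19,FL20}. Li \cite{Li10} extended Indyk's approach to metrics of doubling dimension $\alpha$, in the preprocessing model just described. His data structure has size $\tilde O(n^{1+1/k})$ and estimates the EMD within a factor $O(k\alpha)$ in $\tilde O(n)$ time. In a general metric $\alpha$ can be of order $\log n$, and then this is no better than a random tree embedding \cite{Cha02,FRT03}.

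For general metrics without preprocessing, any multiplicative approximation needs $\Omega(n^2)$ distances to be read \cite{BCIS05}. Exact computation takes $n^{2+o(1)}$ time for polynomially bounded integer data \cite{CKL22}, and an additive estimate can be found in truly subquadratic time \cite{BR24}.

With preprocessing, the best method we know of stores a $(2k-1)$-spanner with $\tilde O(n^{1+1/k})$ edges \cite{ADD93,BS07} and solves an uncapacitated flow problem on it \cite{She17,ASZ20,LiJ20,Fox24}. The recent algorithms of Andoni, Paez, Singal and Zhang \cite{APSZ26} also go through spanners, which they construct by nearest neighbor search. In $\tilde O(n)$ time this method gives the factor $O(\log n/\log\log n)$, or $O(1+\alpha/\log\log n)$ with the spanners of \cite{FN22}. It cannot give a constant for all metrics. A graph that serves all queries must in particular serve pairs of point masses, and dense graphs of high girth then force $n^{1+\Omega(1/k)}$ edges for factor $k$. Spanners with slack \cite{CDG06} have constant stretch on most pairs, but a query may use only the exceptional ones.

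\subsection{Our contribution}

We remove the doubling dimension from Li's approximation algorithm. As in \cite{Li10}, masses are multiples of $1/U$, where $U=n^a$ for a fixed integer $a$. We write $\mathcal P_X$ for the set of such distributions. The distances are arbitrary positive reals.

\begin{theorem}[Approximation algorithm]\label{thm:main}
Every metric $(X,d)$ on $n$ points can be preprocessed in expected time $\tilde O(n^2)$ so that the following holds. Given $\mu,\nu\in\mathcal P_X$ and $0<\e\le1$, an algorithm outputs in expected time $\tilde O(n)$ a plan between $\mu$ and $\nu$, together with its cost $D$. With probability at least $1-n^{-2}$,
$$\EMD(\mu,\nu)\le D\le(5+\e)\EMD(\mu,\nu).$$
\end{theorem}

Here and below, $\tilde O(\cdot)$ hides a fixed polynomial in $\log n$ and $1/\e$. The probability is over the coins of the current query alone, so queries may depend on earlier answers. The plan is given by its nonzero entries. The algorithms of \cite{Ind07,Li10}, by comparison, return only an estimate of the cost.

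The data structure of theorem \ref{thm:main} has quadratic size. It can be made smaller without slowing down the queries.

\begin{theorem}[Small data structure]\label{thm:small}
Let $1\le k\le\log n$. Every metric on $n$ points can be preprocessed in expected polynomial time into a data structure of size $\tilde O(n^{1+1/k})$ with the following property. Given $\mu,\nu\in\mathcal P_X$, it outputs in expected time $\tilde O(n)$ a plan and an upper bound $D$ on its cost. With probability at least $1-n^{-2}$, $D\le O(k)\EMD(\mu,\nu)$.
\end{theorem}

These are Li's bounds on space and query time, with the factor $\alpha$ gone. The relation between size and approximation is optimal up to the constant in $O(k)$. Indeed, a query with two point masses is a distance query, so the girth lower bound for distance oracles applies \cite{TZ05}.

The algorithm looks at the metric in only two stages, which gives one more result.

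\begin{theorem}[Two passes]\label{thm:stream}
Suppose that $\mu,\nu\in\mathcal P_X$ are given, and that the distances are polynomially bounded integers arriving as a stream in arbitrary order. With two passes and expected space $\tilde O(n)$, one can compute a plan that has cost at most $(5+\e)\EMD(\mu,\nu)$ with probability $1-O(1/n)$.
\end{theorem}

\subsection{Preliminaries}

We assume $n\ge2$, and arithmetic operations take unit time. Let $\delta_u$ be the unit vector at $u$. A vector $x\in\mathbb R^X$ is \emph{balanced} on a set if its coordinates in that set sum to zero.

A \emph{flow} $f$ assigns an amount $f_e\ge0$ to each ordered pair $e=(u,v)$ of distinct points. We call these pairs \emph{arcs} and write $d(e)=d(u,v)$. The flow \emph{routes} the vector $\sum_{e=(u,v)}f_e(\delta_u-\delta_v)$. Define
$$\cost(f)=\sum_e f_e\,d(e),\qquad \load_f(v)=\sum_{e\ni v}f_e\,d(e),$$
where the second sum is over the arcs entering or leaving $v$. The loads add up to twice the cost.

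For $x$ balanced on $X$, let $\|x\|$ be the least cost of a flow routing $x$. This is a norm, and $\|\mu-\nu\|=\EMD(\mu,\nu)$. If $\psi$ is $\lambda$-Lipschitz, then $\langle x,\psi\rangle\le\lambda\|x\|$.

All our graphs are undirected, have vertex set $X$, and give each edge $\{u,v\}$ a length of at least $d(u,v)$. For such a graph $H$, let $\|x\|_H$ be the least cost of routing $x$ on the edges of $H$, measured with these lengths. A \emph{$\beta$-spanner} is a graph $S$ whose edges have their true lengths and in which every pair $u,v$ is joined by a path of length at most $\beta d(u,v)$. Thus
\begin{equation}\label{eq:spanner}
\|x\|\le\|x\|_S\le\beta\|x\|.
\end{equation}

We use three known results.

\begin{theorem}[\cite{BS07}]\label{thm:spanner}
For some $\beta=O(\log n)$, a $\beta$-spanner with $O(n\log n)$ edges can be computed in expected time $\tilde O(n^2)$.
\end{theorem}

\begin{theorem}[\cite{Fox24}]\label{thm:solver}
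Given a connected graph $H$ with $m$ edges of positive length, a balanced vector $x$ and $\eta>0$, one can deterministically compute a flow in $H$ that routes $x$ at cost at most $(1+\eta)\|x\|_H$. The running time is $\eta^{-2}m\log^{O(1)}n$.
\end{theorem}

\begin{theorem}[\cite{Bar96}]\label{thm:partition}
There is $\kappa=O(\log n)$ such that, for every $R>0$, the space $X$ has a random partition into parts of diameter at most $R$ which separates each pair $u,v$ with probability at most $\kappa\, d(u,v)/R$.
\end{theorem}

The following standard lemma lets us work with flows throughout. Its proof is in the appendix.

\begin{lemma}\label{lem:plan}
A flow routing $\mu-\nu$ on $m$ edges can be turned, in time $\tilde O(n+m)$, into a plan between $\mu$ and $\nu$ of no greater cost.
\end{lemma}

\section{Overview of the algorithm}

Suppose that a good flow uses the arc $(u,v)$, and that $v$ is roughly the $t$-th nearest point to $u$. Listing the $t$ nearest neighbors of $u$ would reveal the arc, but we can afford to do so for only about $n/t$ points $u$. On the other hand, a random set of $\tilde O(n/t)$ points contains a point that is at least as close to $u$ as $v$ is. We call such points hubs; they are the landmarks of Thorup and Zwick \cite{TZ05}. The points that share a hub form a cell, and we can afford to list the neighbors of polylogarithmically many points in every cell.

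Move both ends of each arc to their hubs. There are few edges between points and their hubs, so all of them can be kept. The flow between hubs is then replaced by a reweighted sample of itself, in the spirit of graph sparsification \cite{BK96}. A sampled arc $(u,v)$ carries its flow from the hub of $u$ to $u$, then to $v$, then to the hub of $v$. The moves to and from the hubs cost twice the original flow, and the sample costs three times the original flow in expectation. This accounts for the factor $5$. Most individual pairs do not get a short path. Only the net flow at each hub is approximately preserved, which is why the girth bound does not apply.

The difficulty is in choosing which points to sample. A large cell may contain just one point whose arc matters, and we do not know the good flow. Following Indyk \cite{Ind07} and Li \cite{Li10}, we take the sampling probabilities from a logarithmic approximation. They sample terms of a sum and can approximate each term separately. Here an approximate flow need not resemble an optimal one at all. We prove in section \ref{sec:loads} that, for \emph{any} flow $f_0$ routing the query, some nearly optimal flow has at most a constant times the load of $f_0$ at every point. So the loads of a flow computed on a spanner are valid sampling weights.

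Sampling leaves a small imbalance at the hubs. In section \ref{sec:sampling} we show that this imbalance is so cheap to route that we can send it through the spanner, despite the logarithmic stretch. A crude routing is used for the same purpose in \cite{She17}. All this rerouting happens only in the analysis. The algorithm collects the edges and calls a flow solver.

\section{Hubs and cells}\label{sec:hubs}

To treat theorems \ref{thm:main} and \ref{thm:small} together, we allow approximate lists of neighbors, as in \cite{MN07}.

\begin{definition}[$\gamma$-ranking]
A \emph{$\gamma$-ranking} gives, for every $u\in X$, a function $\rho_u$ with
$$d(u,v)\le\rho_u(v)\le\gamma\, d(u,v)\qquad\text{for all }v\in X,$$
and an ordering of $X$ by nondecreasing $\rho_u$. The first $t$ points of this ordering and their values must be listable in time $O(t)$.
\end{definition}

Sorting the rows of the distance matrix gives a $1$-ranking. Fix a $\gamma$-ranking and let $I=\lceil\log_2n\rceil$. Let $N_i(u)$ consist of the first $\min(2^i,n)$ points in the ordering of $u$. Then $N_0(u)=\{u\}$ and $N_I(u)=X$.

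\begin{lemma}\label{lem:hubs}
For $0\le i<I$, let $A_i$ contain each point independently with probability $\min(1,3\cdot2^{-i}\ln n)$. With probability at least $1-2I/n^2\ge1/2$, every $A_i$ meets all the sets $N_i(u)$ and has size at most $12\cdot2^{-i}n\ln n$.
\end{lemma}

\begin{proof}
For $i<I$ we have $|N_i(u)|=2^i$, so $A_i$ misses this set with probability at most $n^{-3}$. The expected size of $A_i$ is at most $s=3\cdot2^{-i}n\ln n$, and $s\ge3\ln n$. By the Chernoff bound, the size exceeds $4s$ with probability at most $(e/4)^{4s}\le n^{-4}$. A union bound completes the proof.
\end{proof}

We fix sets $A_i$ with these properties.

\begin{definition}[Hubs and cells]
For $0\le i<I$, the \emph{hub} $h_i(u)$ is the first point of $A_i$ in the ordering of $u$. The \emph{cell} of $u$ at level $i$ is
$$C_i(u)=\{w\in X:h_i(w)=h_i(u)\}.$$
For $u\ne v$, let $i(u,v)$ be the unique $i$ with $v\in N_{i+1}(u)\setminus N_i(u)$.
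\end{definition}

The cells of level $i$ partition $X$, and there are at most $|A_i|$ of them. We regard cells of different levels as different, even when they are equal as sets. Note that $i(u,v)$ and $i(v,u)$ need not be equal.

\begin{claim}\label{claim:hub}
If $i=i(u,v)$, then $\rho_u(h_i(u))\le\gamma\, d(u,v)$.
\end{claim}

\begin{proof}
The hub lies in $N_i(u)$ and $v$ does not. Hence $\rho_u(h_i(u))\le\rho_u(v)\le\gamma\, d(u,v)$.
\end{proof}

The data structure consists of the ranking, a $\beta$-spanner $S$ with $\tilde O(n)$ edges and $\beta=O(\log n)$, and all the hubs $h_i(u)$ with their values $\rho_u(h_i(u))$. Apart from the ranking, it has size $\tilde O(n)$ and takes expected time $\tilde O(n^2)$ to build.

\section{Flows with bounded loads}\label{sec:loads}

\subsection{Comparing a good flow with an arbitrary one}

The next lemma is proved by duality. The argument on the dual side is the Lipschitz truncation familiar from Sobolev spaces on metric spaces \cite{Haj96}.

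\begin{lemma}\label{lem:loads}
Let $f_0$ be any flow routing $x$ in a finite metric space, let $c_v=\load_{f_0}(v)$, and let $0<\eta\le1$. Put $K=5/\eta$. There is a flow $f$ routing $x$ with
$$\cost(f)\le(1+2\eta)\|x\|\qquad\text{and}\qquad \load_f(v)\le Kc_v\quad\text{for every }v.$$
\end{lemma}

\begin{proof}
The conditions on $f$ form a linear system. If it is infeasible, Farkas' lemma gives a function $\phi$ and numbers $\lambda\ge0$ and $g_v\ge0$ such that
\begin{align}
|\phi(u)-\phi(v)|&\le(\lambda+g_u+g_v)\,d(u,v)\qquad\text{for all }u,v,\label{eq:dual1}\\
\langle x,\phi\rangle&>\lambda(1+2\eta)\|x\|+K\sum_vc_vg_v.\label{eq:dual2}
\end{align}

Let $G=\{v:g_v\le\eta\lambda\}$. By (\ref{eq:dual1}), $\phi$ is $\lambda(1+2\eta)$-Lipschitz on $G$. The function
$$\psi(u)=\min_{v\in G}\big(\phi(v)+\lambda(1+2\eta)\,d(u,v)\big)$$
agrees with $\phi$ on $G$ and is $\lambda(1+2\eta)$-Lipschitz on the whole space. If $G$ is empty, take $\psi=0$. In both cases
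\begin{equation}\label{eq:psi}
\langle x,\psi\rangle\le\lambda(1+2\eta)\|x\|.
\end{equation}

Put $\chi=\phi-\psi$. We claim that, for all $u$ and $v$,
$$|\chi(u)-\chi(v)|\le K(g_u+g_v)\,d(u,v).$$
If both points are in $G$, the left side is zero. Otherwise $\lambda\le(g_u+g_v)/\eta$, and the left side is at most
$$\big((2+2\eta)\lambda+g_u+g_v\big)\,d(u,v)\le(3+2/\eta)(g_u+g_v)\,d(u,v).$$
This proves the claim, as $3+2/\eta\le K$. Since $f_0$ routes $x$, it follows that
$$\langle x,\chi\rangle=\sum_{e=(u,v)}(f_0)_e\big(\chi(u)-\chi(v)\big)\le K\sum_vc_vg_v.$$
Adding this to (\ref{eq:psi}) contradicts (\ref{eq:dual2}).
\end{proof}

\subsection{Computing the sampling weights}

From now on $x=\mu-\nu\ne0$ is the query, $0<\eta\le1/40$, and $K=5/\eta$. Algorithm \ref{alg:weights} computes the weights. It calls the solver twice so that the analysis needs only logarithmically many length scales, whatever the range of the distances. For $Y\subseteq X$ we write $c(Y)=\sum_{v\in Y}c_v$.

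\begin{algorithm}[ht]
\caption{$weights(x)$}\label{alg:weights}
\textbf{Input:} $x=\mu-\nu$ with $\mu,\nu\in\mathcal P_X$;\\
\textbf{Output:} A weight $c_v\ge0$ for each $v\in X$;
\begin{algorithmic}[1]
\STATE Compute $D_0$ with $\|x\|_S\le D_0\le2\|x\|_S$, using theorem \ref{thm:solver};
\STATE Let $S'$ be $S$ without the edges longer than $\beta UD_0$;
\STATE Route $x$ in $S'$ by a flow $f_0$ of cost at most $2\|x\|_{S'}$, applying theorem \ref{thm:solver} to each component;
\RETURN $c_v=\load_{f_0}(v)$ for all $v$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:weights}
Algorithm \ref{alg:weights} is well defined, runs in time $\tilde O(n)$, and returns weights with $c(X)\le4\beta\|x\|$. Moreover, some flow $f$ routing $x$ satisfies:
\begin{enumerate}
\item $\cost(f)\le(1+2\eta)\|x\|$;
\item $\load_f(v)\le Kc_v$ for every $v$;
\item every arc with $f_e>0$ has $f_e\le1$ and $d(e)\le2n\beta^2U\|x\|$.
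\end{enumerate}
\end{lemma}

\begin{proof}
By integrality of the transportation problem, some optimal plan $\pi$ has all its entries in $\frac1U\mathbb Z$. Every pair that it uses is therefore at distance at most $U\|x\|\le UD_0$. The spanner path of such a pair has length at most $\beta UD_0$, so it survives in $S'$. Hence $\pi$ moves no mass between components of $S'$, and $\|x\|_{S'}\le\beta\|x\|$. So step 3 is feasible, and $c(X)=2\cost(f_0)\le4\beta\|x\|$. The running time follows from theorem \ref{thm:solver}.

Apply lemma \ref{lem:loads} in each component of $S'$, with the metric $d$ and the restrictions of $x$ and $f_0$. Let $f$ be the sum of the resulting flows. The optimal costs in the components add up to at most the cost of $\pi$, which is $\|x\|$. This gives properties 1 and 2.

Each component has diameter at most $n\beta UD_0\le2n\beta^2U\|x\|$, which bounds the lengths of the arcs. Finally, cancel the directed cycles of $f$. This increases neither its cost nor its loads. The flow then decomposes into paths of total mass at most $1$, so $f_e\le1$.
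\end{proof}

\section{Importance sampling of edges, proof of theorem \ref{thm:main}}\label{sec:sampling}

Set
$$J=1+\big\lceil\log_2(2n^3\beta^3U/\eta)\big\rceil,\qquad L=\big(120\,\kappa IJ\beta^3/\eta^3\big)^2.$$
Both are polynomial in $\log n$ and $1/\eta$. For $z\in X$ and $0\le i<I$, define
$$p_{z,i}=\min\Big(1,\ \frac{L\,c_z}{c(C_i(z))}\Big)$$
if $c_z>0$, and $p_{z,i}=0$ otherwise. Algorithm \ref{alg:sample} builds the graph for the query. Loops are omitted, and only the shortest of any parallel edges is kept.

\begin{algorithm}[ht]
\caption{$sample\_graph(c)$}\label{alg:sample}
\textbf{Input:} The weights returned by algorithm \ref{alg:weights};\\
\textbf{Output:} A graph $H$ on $X$;
\begin{algorithmic}[1]
\STATE $H\leftarrow S$;
\FOR{every $z\in X$ and $i=0,\dots,I-1$}
\STATE Add the edge $\{z,h_i(z)\}$ with length $\rho_z(h_i(z))$;
\STATE \emph{Mark} $(z,i)$ with probability $p_{z,i}$, independently of all other pairs;
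\STATE If $(z,i)$ is marked, add the edge $\{z,v\}$ with length $\rho_z(v)$ for every $v\in N_{i+1}(z)$;
\ENDFOR
\RETURN $H$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:size}
The expected total length of the lists read in step 5 is $\tilde O(n)$. The same bound holds for the expected size of $H$ and the expected running time of algorithm \ref{alg:sample}.
\end{lemma}

\begin{proof}
The marking probabilities in one cell add up to at most $L$. The lists read at level $i$ therefore have expected total length at most
$$|A_i|\cdot L\cdot2^{i+1}\le24Ln\ln n.$$
There are $I$ levels. Copying $S$, computing the weights of the cells and adding the hub edges take $\tilde O(n)$ time.
\end{proof}

The main step is the following bound.

\begin{lemma}\label{lem:main}
The graph returned by algorithm \ref{alg:sample} satisfies $\E\|x\|_H\le5\gamma(1+5\eta)\|x\|$.
\end{lemma}

We prove it by rerouting the flow $f$ of lemma \ref{lem:weights} in $H$. This flow is fixed before the marks are drawn. Below we consider only arcs with $f_e>0$. By the load bound, their endpoints have positive weight.

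\subsection{Rerouting through the hubs}

Let $r_0=\eta\|x\|/(\beta n^2)$. Call an arc \emph{short} if $d(e)<r_0$, and let $x_0$ be the vector routed by the short arcs. There are fewer than $n^2$ arcs and each has $f_e\le1$. Hence
\begin{equation}\label{eq:short}
\|x_0\|\le\eta\|x\|/\beta.
\end{equation}
By property 3 of lemma \ref{lem:weights}, the other arcs fall into the $J$ classes
$$E_r=\{e:r\le d(e)<2r\},\qquad r=r_0,\,2r_0,\,\dots,\,2^{J-1}r_0.$$
Write $\cost_r=\sum_{e\in E_r}f_e\,d(e)$. The load bound implies that, for every $v$ and $r$,
\begin{equation}\label{eq:classload}
\sum_{e\in E_r,\ e\ni v}f_e\le\frac{Kc_v}{r}.
\end{equation}

For an arc $e=(u,v)$, define its \emph{tail cell} to be $C_{i(u,v)}(u)$ and its \emph{head cell} to be $C_{i(v,u)}(v)$. Let $s_e$ and $t_e$ be their respective hubs. The \emph{owner} of $e$ is the pair $(u,i(u,v))$ if the weight of the tail cell is at most that of the head cell. Otherwise the owner is $(v,i(v,u))$. Thus an arc is sampled from its lighter side.

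If the owner of $e$ is marked, then $H$ has an edge between $u$ and $v$ of length at most $\gamma d(e)$. By claim \ref{claim:hub}, the edges $\{u,s_e\}$ and $\{v,t_e\}$ also have length at most $\gamma d(e)$, and they are always present unless they are loops. In particular,
\begin{equation}\label{eq:hubdist}
d(s_e,t_e)\le3\gamma\,d(e)\le6\gamma r\qquad\text{for }e\in E_r.
\end{equation}

For a pair $o=(z,i)$ with $p_o>0$, let $Y_o=1/p_o$ if $o$ is marked, and $Y_o=0$ otherwise. These variables are independent and have mean $1$. We write $Y_e$ for the variable of the owner of $e$.

Define a flow $\hat f$ in $H$ as follows. For each arc $e=(u,v)$ that is not short:
\begin{enumerate}
\item send $f_e$ units from $u$ to $s_e$, and $f_e$ units from $t_e$ to $v$;
\item send $Y_ef_e$ units along the path $s_e,u,v,t_e$.
\end{enumerate}
This costs at most $(2+3Y_e)\gamma f_e\,d(e)$ in $H$. So the expected cost of $\hat f$ is at most $5\gamma\cost(f)$. The vector routed by $\hat f$ is $x-x_0-\sum_rw_r$, where
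$$w_r=\sum_{e\in E_r}(1-Y_e)f_e\,(\delta_{s_e}-\delta_{t_e}).$$
We route $x_0$ and the vectors $w_r$ in $S$. By (\ref{eq:spanner}) and (\ref{eq:short}),
\begin{equation}\label{eq:total}
\E\|x\|_H\le5\gamma\cost(f)+\eta\|x\|+\beta\sum_r\E\|w_r\|.
\end{equation}

\subsection{The sampling error}

We first bound the amount of misplaced mass, and then the cost of moving it.

\begin{lemma}\label{lem:l1}
Let $F\subseteq E_r$ be a fixed set of arcs, and let $w=\sum_{e\in F}(1-Y_e)f_e(\delta_{s_e}-\delta_{t_e})$. Then
$$\E\|w\|_1\le\frac{IK\,c(X)}{r\sqrt L}.$$
\end{lemma}

\begin{proof}
Fix a cell $C$. For $e\in F$, let
$$\sigma_e=\mathbf 1[C\text{ is the tail cell of }e]-\mathbf 1[C\text{ is the head cell of }e].$$
For each owner $o$, let $b_o$ be the sum of $\sigma_ef_e$ over the arcs of $F$ that it owns. Put
$$W_C=\sum_o(1-Y_o)\,b_o.$$
The vector $w$ is obtained by placing the amount $W_C$ at the hub of $C$, for every cell $C$. Hence $\|w\|_1\le\sum_C|W_C|$.

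Every arc with $\sigma_e\ne0$ has an endpoint in $C$. So (\ref{eq:classload}) gives
\begin{equation}\label{eq:sumb}
\sum_o|b_o|\le\frac{Kc(C)}{r}.
\end{equation}

Now let $o=(z,i)$ satisfy $b_o\ne0$ and $p_o<1$. Then $C$ is one of the two cells of an arc owned by $o$, and the choice of owner gives $c(C_i(z))\le c(C)$. All arcs owned by $o$ have $z$ as an endpoint, so $|b_o|\le Kc_z/r$ by (\ref{eq:classload}). Therefore
\begin{equation}\label{eq:maxb}
\frac{|b_o|}{p_o}\le\frac{Kc_z}{r}\cdot\frac{c(C_i(z))}{Lc_z}\le\frac{Kc(C)}{rL}.
\end{equation}

Owners with $p_o=1$ contribute nothing to $W_C$. The other terms are independent and have mean zero, so (\ref{eq:sumb}) and (\ref{eq:maxb}) give
$$\E W_C^2\le\sum_{o:\,p_o<1}\frac{b_o^2}{p_o}\le\frac1L\Big(\frac{Kc(C)}{r}\Big)^2.$$
Thus $\E|W_C|\le Kc(C)/(r\sqrt L)$. The cells of each level partition $X$, so $\sum_Cc(C)=I\,c(X)$, and the lemma follows.
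\end{proof}

A small $\ell_1$ norm is not enough by itself, because the misplaced mass might have to travel far. We use a low diameter partition to show that it does not.

\begin{lemma}\label{lem:error}
For every class $E_r$ and every $\theta>0$,
$$\E\|w_r\|\le12\gamma\theta\cost_r+\frac{6\gamma\kappa IK\,c(X)}{\theta\sqrt L}.$$
\end{lemma}

\begin{proof}
Apply theorem \ref{thm:partition} with $R=6\gamma\kappa r/\theta$. Call an arc $e\in E_r$ \emph{cut} if $s_e$ and $t_e$ lie in different parts. By (\ref{eq:hubdist}), each arc is cut with probability at most $\theta$. We can therefore fix a partition, without looking at the marks, for which
$$\sum_{e\text{ cut}}f_e\le\theta\sum_{e\in E_r}f_e\le\frac{\theta\cost_r}{r}.$$

Write $w_r=w'+w''$, where $w'$ is the contribution of the cut arcs. Since $\E|1-Y_e|\le2$, the triangle inequality and (\ref{eq:hubdist}) give
$$\E\|w'\|\le2\cdot6\gamma r\sum_{e\text{ cut}}f_e\le12\gamma\theta\cost_r.$$

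For every outcome of the marks, $w''$ is balanced on each part of the partition. It can thus be routed inside the parts, and $\|w''\|\le R\|w''\|_1$. Lemma \ref{lem:l1}, applied to the arcs that are not cut, gives
$$\E\|w''\|\le\frac{6\gamma\kappa r}{\theta}\cdot\frac{IK\,c(X)}{r\sqrt L}.$$
Adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:main}]
Take $\theta=\eta/\beta$ in lemma \ref{lem:error} and sum over the $J$ classes. Using $K=5/\eta$, $c(X)\le4\beta\|x\|$ and the definition of $L$, we get
$$\beta\sum_r\E\|w_r\|\le12\gamma\eta\cost(f)+\frac{120\,\gamma\kappa IJ\beta^3}{\eta^2\sqrt L}\|x\|=12\gamma\eta\cost(f)+\gamma\eta\|x\|.$$
Substitute this in (\ref{eq:total}). As $\gamma\ge1$ and $\eta\le1/40$,
$$\E\|x\|_H\le\gamma\big((5+12\eta)(1+2\eta)+2\eta\big)\|x\|\le\gamma(5+25\eta)\|x\|.\qedhere$$
\end{proof}

\subsection{Answering a query}

\begin{algorithm}[ht]
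\caption{$approx\_plan(\mu,\nu,\e)$}\label{alg:query}
\textbf{Input:} $\mu,\nu\in\mathcal P_X$ and $0<\e\le1$;\\
\textbf{Output:} A plan, and an upper bound $D$ on its cost;
\begin{algorithmic}[1]
\STATE If $\mu=\nu$, return the plan that moves nothing, with $D=0$;
\STATE $x\leftarrow\mu-\nu$, \ $\eta\leftarrow\e/40$, \ $c\leftarrow weights(x)$;
\STATE Let $H^*$ be the union of $M=\lceil4\eta^{-1}\ln n\rceil$ independent outputs of $sample\_graph(c)$;
\STATE Route $x$ in $H^*$ at cost $D\le(1+\eta)\|x\|_{H^*}$, using theorem \ref{thm:solver};
\RETURN the plan obtained from this flow by lemma \ref{lem:plan}, and $D$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:query}
Given the data structure of section \ref{sec:hubs} for a $\gamma$-ranking, algorithm \ref{alg:query} runs in expected time $\tilde O(n)$. It always returns a plan of cost at most $D$. With probability at least $1-n^{-2}$, $D\le\gamma(5+\e)\EMD(\mu,\nu)$.
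\end{lemma}

\begin{proof}
The running time follows from lemmas \ref{lem:plan}, \ref{lem:weights} and \ref{lem:size} and theorem \ref{thm:solver}. No edge of $H^*$ is shorter than the distance between its ends, so the plan costs at most $D$.

By lemma \ref{lem:main} and Markov's inequality, one sampled graph $H$ has
$$\|x\|_H>5\gamma(1+5\eta)(1+\eta)\|x\|$$
with probability at most $1/(1+\eta)$. This happens for all $M$ graphs with probability at most $(1+\eta)^{-M}\le n^{-2}$. Otherwise,
$$D\le5\gamma(1+5\eta)(1+\eta)^2\|x\|\le5\gamma(1+8\eta)\|x\|=\gamma(5+\e)\|x\|.\qedhere$$
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}]
Sort the rows of the distance matrix to get a $1$-ranking. Build the spanner by theorem \ref{thm:spanner}. Draw the sets $A_i$ until they have the properties in lemma \ref{lem:hubs}, and compute the hubs. All this takes expected time $\tilde O(n^2)$. Queries are answered by lemma \ref{lem:query} with $\gamma=1$. The plan has $\tilde O(n)$ nonzero entries in expectation, so we can also compute its exact cost from the distance matrix.
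\end{proof}

\section{Using less space, proofs of theorems \ref{thm:small} and \ref{thm:stream}}

The ranking is the only large part of the data structure. Mendel and Naor showed how to store an approximate ranking compactly. We use the form of their result that also supplies distance estimates.

\begin{theorem}[\cite{MN07}, section 4]\label{thm:ramsey}
Given an $n$-point metric $(X,d)$ and $k\ge1$, one can construct in expected polynomial time $O(kn^{1/k})$ ultrametrics $\tau_j$ on $X$ and an index $j(u)$ for each $u\in X$, such that
$$d(u,v)\le\tau_{j(u)}(u,v)\le O(k)\,d(u,v)\qquad\text{for all }u,v\in X.$$
\end{theorem}

\begin{proof}[Proof of theorem \ref{thm:small}]
Let $\rho_u(v)=\tau_{j(u)}(u,v)$. Store each ultrametric as a rooted tree with leaf set $X$, in which every inner vertex has at least two children and the distance between two leaves is the label of their lowest common ancestor. Keep the leaves in an array from left to right, and record at each vertex the interval of leaves below it. This takes $O(n)$ space per tree.

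To list points by nondecreasing $\rho_u$, start at the leaf $u$ of tree $j(u)$ and walk toward the root. At each step, list the leaves that have just entered the interval. Every step supplies at least one new leaf, so the first $t$ points take time $O(t)$. We have obtained an $O(k)$-ranking of size $O(kn^{1+1/k})$. The rest of the data structure has size $\tilde O(n)$, and algorithm \ref{alg:query} uses no other access to the metric. Apply lemma \ref{lem:query} with $\e=1$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:stream}]
We simulate algorithm \ref{alg:query} for the $1$-ranking in which ties are broken by index. Draw the sets $A_i$ before the first pass. They have the properties in lemma \ref{lem:hubs} with probability $1-O(1/n)$.

In the first pass, keep for each $u$ and $i$ the nearest point of $A_i$ seen so far. This finds the hubs. At the same time, build a spanner by the usual greedy rule. Divide the distances into $O(\log n)$ classes $[2^j,2^{j+1})$, and keep an edge unless its ends are already joined by a path of at most $2I$ kept edges of its class. The stretch is at most $4I$. The kept edges of one class have girth greater than $2I$, so there are $O(n^{1+1/I})=O(n)$ of them.

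Between the passes, compute the weights and draw the marks of all $M$ repetitions. In the second pass, keep the $\min(2^{i+1},n)$ nearest points to $z$ for every marked pair $(z,i)$. By lemma \ref{lem:size} this takes expected space $\tilde O(n)$. We now have $H^*$, and the remaining steps do not read the stream.
\end{proof}

\section{Conclusions}

Once a metric has been preprocessed, transportation over it can be approximated within a constant factor in time near linear in $n$, whatever its dimension. We have not tried to reduce the logarithmic factors, which are large. Our results concern the first theorem of \cite{Li10}; the construction does not give a sketch or an encoding with sublinear query time.

We do not know whether the constant $5$ can be improved. Going below $3$ would have a consequence for matchings. Given a bipartite graph, let the distance be $1$ along edges, $2$ within each side, and $3$ otherwise. Suppose that vertex sets $A$ and $B$ on opposite sides are joined by a perfect matching. A $(3-\e)$-approximate plan between their uniform distributions must then put mass at least $\e/2$ on edges, and so it exhibits a large matching in the induced subgraph. Finding such matchings quickly is a central difficulty in dynamic matching \cite{Liu24}. It would be interesting to reach the factor $3+\e$ in near linear time.

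\appendix
\section{Proof of lemma \ref{lem:plan}}

\begin{proof}
First make the flow acyclic by reducing it around directed cycles. With dynamic trees this takes $O((n+m)\log n)$ time \cite{ST83}.

Then process the vertices in topological order. We represent the mass on each arc by a list of parcels, each consisting of an origin and an amount. At a vertex $v$, concatenate the lists of the incoming arcs and a new parcel with origin $v$ and amount $\mu_v$. The total amount equals $\nu_v$ plus the outgoing flow. Cut the list into one piece of amount $\nu_v$, which is delivered at $v$, and one piece of the required amount for each outgoing arc.

There are $O(n+m)$ concatenations and cuts, and each cut divides at most one parcel. So there are $O(n+m)$ parcels in all. If the lists are stored in balanced trees with subtree sums, each operation takes logarithmic time.

Let $\pi(u,v)$ be the amount with origin $u$ that is delivered at $v$. The marginals of $\pi$ are $\mu$ and $\nu$. Each delivered parcel has followed a path from its origin, and together the parcels use exactly the flow on every arc. By the triangle inequality, $\pi$ costs no more than the flow.
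\end{proof}

\end{document}
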